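# Ambiguity sets of optimal size for iterative risk-constrained model predictive control with difference-of-convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In iterative risk-constrained model predictive control (MPC), every observed sample of the uncertainty enlarges the problem that is solved online. This paper determines how many of the samples that problem needs. We assume that the constraint function is bounded and is a difference of two Lipschitz convex functions of a $p$-dimensional position, which covers random convex obstacles of arbitrary pose and shape. For fixed $p$ and risk level, we prove that $m$ weighted scenarios reproduce the conditional value-at-risk at all positions with error $O(m^{-(p+3)/(2p)})$, whatever the distribution and the dimension of the uncertainty. This order is exact in the worst case. Consequently, $N$ i.i.d. samples can be replaced by $N^{p/(p+3)}$ of them. The resulting scheme is, with prescribed probability, safe in all iterations, and it tightens the risk tolerance by $O(\sqrt{\log\log N/N})$. Conversely, for a cube with random pose and $p\ge2$, any description of the safe region at the best attainable accuracy $N^{-1/2}$ needs order $N^{p/(p+3)}$ bits in the worst case. For polytopes that only translate, $N^{p/(2p+2)}$ scenarios suffice up to logarithmic factors, and this exponent is optimal for a cube when the risk tolerance is small.

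## I. Introduction

A robot that repeats a task among uncertain obstacles gathers data with every run. Zolanvari and Cherukuri [1] exploit this by combining learning MPC [2] with a distributionally robust (DR) constraint on the conditional value-at-risk (CVaR). More data permit a smaller ambiguity set and hence less conservative motion. For continuous distributions, however, each sample also adds variables and constraints to a nonconvex problem that must be solved at every time-step. The conclusion of [1] asks what computational and statistical guarantees ambiguity sets can offer when the goal is online implementation. We answer this in terms of the size of the risk constraint, by finding the worst-case trade-off between its size and its accuracy.

*Literature review:* The scheme of [1] is analyzed further in [3]. The follow-up work [4] limits the problem size in two ways: it clusters the samples and enlarges a Wasserstein ball, or it replaces the safe region by a union of half-spaces. Other reductions for motion planning merge components of an ambiguity set [5] or select samples by kernel methods [6]. Clustering belongs to the tradition of scenario reduction in transport metrics [7], [8]. In such a metric, the error of $m$ scenarios is at best of order $m^{-1/n_w}$ for a bounded density in dimension $n_w$. Random subsampling avoids this dependence on $n_w$, but its error $m^{-1/2}$ reaches the accuracy of $N$ samples only when $m$ is of order $N$.

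The closest mathematical results concern the approximation of zonoids by zonotopes, that is, expectations of $|w^\top y|$ over unit vectors $y\in\mathbb R^{p+1}$. There the optimal error is of order $m^{-(p+3)/(2p)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [9], and the matching upper bound to Matoušek [10] and, in the remaining low dimensions, Siegel [11]. Li, Lin and Woodruff [12] obtain the same exponent for the number of bits needed to store an average of hinge losses. These results rely on the integrand being affine on each side of a hyperplane. We are not aware of such a bound for general convex integrands, even for expectations, or for CVaR, which is nonlinear in the distribution.

*Setup and contributions:* We consider the control problem of [1] with a bounded constraint function that is a difference of Lipschitz convex functions of a position in $\mathbb R^p$. The dimension $p$ and the risk level are fixed. Our contributions are the following.

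1. Every distribution can be replaced by $m$ weighted scenarios with uniform CVaR error $O(m^{-(p+3)/(2p)})$, and no better order holds for this class (Theorem V.2). The bound has no logarithmic factor and does not involve the dimension of the uncertainty. It also extends the theorem of [10], [11] from sums of segments to sums of arbitrary convex sets (Corollary V.3).
2. For a polytope whose uncertainty is a bounded translation in $\mathbb R^{n_w}$, the error is $O(m^{-1-1/n_w})$ up to logarithmic factors (Theorem V.4).
3. With i.i.d. samples, an iterative MPC scheme built on these scenarios is, with prescribed probability, safe in all iterations at once. Its conservatism is within a factor $O(\sqrt{\log\log N})$ of the worst-case statistical limit (Theorem V.5).
4. For a cubic obstacle and $p\ge2$, no representation of the safe region, scenario-based or not, improves either exponent. The bound for pure translations requires a small risk tolerance (Theorem VI.1).

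In the plane, $N$ samples are thus worth $N^{2/5}$ scenarios for arbitrary convex obstacles, and about $N^{1/3}$ scenarios for a translating polygon.

As in [10], [11], we remove scenarios by repeated partial coloring. The new step is to replace the geometry of hyperplanes by a partition of the workspace derived from one convex function, which is built from the risk itself.

## II. Preliminaries

This section fixes notation and states the external results that we use.

*1) Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $[a]_+=\max(a,0)$. The vectors $e_i$ form the standard basis, $\mathbf 1$ is the all-ones vector, $B_\rho$ is the closed ball of radius $\rho$ about the origin, and $\mathbb S^p$ is the unit sphere of $\mathbb R^{p+1}$. The atoms of a finitely supported distribution are also called *scenarios*. Unless stated otherwise, $C$ denotes a constant that depends only on $p$ and may change between occurrences.

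*2) Conditional Value-at-Risk:* For a bounded random variable $Z$ under a distribution $\mu$ and for $\beta\in(0,1]$,
$$\operatorname{CVaR}^\mu_\beta[Z]=\beta^{-1}\min_{\eta\in\mathbb R}\big\{\beta\eta+\mathbb E^\mu[Z-\eta]_+\big\}.$$
This is at least $\mathbb E^\mu Z$, with equality for $\beta=1$. The convex function in braces has left derivative $\beta-\mu(Z\ge\eta)$ and right derivative $\beta-\mu(Z>\eta)$. Hence $\eta$ is a minimizer if and only if some random variable $\xi$ satisfies
$$1\{Z>\eta\}\le\xi\le1\{Z\ge\eta\},\qquad \mathbb E^\mu\xi=\beta. \tag{1}$$
In that case $\beta\operatorname{CVaR}^\mu_\beta[Z]=\mathbb E^\mu[\xi Z]$. Taking $\eta=0$ gives
$$Z\ge0,\ \ \mu(Z>0)\le\beta\quad\Longrightarrow\quad\operatorname{CVaR}^\mu_\beta[Z]=\beta^{-1}\mathbb E^\mu Z. \tag{2}$$

*3) Discrepancy and Zonotopes:* We use three published results.

**(LM)** Lovett and Meka [13]. Let $v_1,v_2,\ldots\in\mathbb R^n$ and thresholds $c_1,c_2,\ldots\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. Then some $\chi\in[-1,1]^n$ has at least $n/2$ entries in $\{-1,1\}$ and satisfies $|v_j^\top\chi|\le c_j\|v_j\|$ for all $j$.

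The statement in [13] is for finite families and for entries within any given tolerance of $\pm1$, and it comes with a randomized polynomial-time algorithm. The form above follows by compactness.

**(BF)** Beck and Fiala [14]. If every column of a real matrix $M$ has $1$-norm at most $a$, then $\|M\chi\|_\infty\le2a$ for some vector $\chi$ of signs.

**(BLM)** Bourgain, Lindenstrauss and Milman [9]. A Minkowski sum of $m$ centered segments in $\mathbb R^{p+1}$ has Hausdorff distance at least $c\,m^{-(p+3)/(2p)}$ from the unit ball, where $c>0$ depends only on $p$.

## III. Problem Statement

Following [1], we study the problem
$$
\begin{aligned}
\min\quad&\textstyle\sum_{t\ge0}r(x_t,u_t)\\
\text{s.t.}\quad&x_{t+1}=f(x_t,u_t),\quad x_t\in\mathcal X,\quad u_t\in\mathcal U,\quad x_0=x_S,\\
&\operatorname{CVaR}_\beta^{\mathbb P}[g(\pi(x_t),w)]\le\delta\quad\text{for all }t\ge0 .
\end{aligned}\tag{3}
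$$
The sets $\mathcal X$ and $\mathcal U\ni0$ are compact, and $f$, $r$, $\pi$ are continuous. The target $x_F$ satisfies $f(x_F,0)=x_F$, and $r\ge0$ vanishes exactly at $(x_F,0)$. The map $\pi$ extracts the coordinates on which safety depends, which we call the position. After scaling, it takes values in $\mathcal Y=[-\frac12,\frac12]^p$. The uncertainty $w$ has an unknown distribution $\mathbb P$ on an arbitrary measurable space $\mathcal W$.

**Assumption III.1** *(Difference-of-convex constraint):* The function $g$ is measurable in $w$ and $|g|\le L$. For every $w$ we have $g(\cdot,w)=g_1(\cdot,w)-g_2(\cdot,w)$, where both terms are convex and $L$-Lipschitz on $\mathcal Y$. •

**Remark III.2** *(Admissible constraints):* For obstacles in a fixed bounded region, the assumption holds with a suitable $L$ in each of the following cases.

(a) $g$ is the depth of penetration into a random convex body, as in [1]. The signed distance $d$ to the body is convex and $1$-Lipschitz, and $g=[d]_+-d$. Position, orientation and shape may all be random.

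(b) $g(\cdot,w)$ is a supremum of functions whose values, gradients and Hessians are uniformly bounded. Here $g_2$ is a multiple of $\|y\|^2$. This includes the clearance constraint $d_{\min}^2-\operatorname{dist}(y,\mathcal O_w)^2$ for an arbitrary, possibly nonconvex, obstacle $\mathcal O_w$.

(c) $g$ is the maximum of finitely many admissible functions, since $\max(g_1-g_2,\,g_1'-g_2')=\max(g_1+g_2',\,g_1'+g_2)-(g_2+g_2')$. •

For a distribution $\mu$ on $\mathcal W$, define
$$\Psi_\mu(y,\eta)=\beta\eta+\mathbb E^\mu[g(y,w)-\eta]_+,\qquad R_\mu(y)=\beta^{-1}\min_\eta\Psi_\mu(y,\eta).$$
We call $R_\mu$ the *risk map*. A set $\mathcal Y'\subseteq\mathcal Y$ is *$\epsilon$-accurate* for $\mathbb P$ if
$$\{y\mid R_{\mathbb P}(y)\le\delta-\epsilon\}\subseteq\mathcal Y'\subseteq\{y\mid R_{\mathbb P}(y)\le\delta\}. \tag{4}$$
The second inclusion is safety. The first says that a controller confined to $\mathcal Y'$ has every option of a controller that knows $\mathbb P$ and works with tolerance $\delta-\epsilon$. Our goal is to construct from data an accurate set with the smallest possible description.

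## IV. Compressed Distributionally Robust Iterative MPC

We describe the ingredients of the scheme and then assemble them in Algorithm 1.

### A. Components of the Iterative Framework

*1) Data and Ambiguity Sets:* Let $\widehat w_1,\widehat w_2,\dots$ be i.i.d. with distribution $\mathbb P$, and let $\widehat{\mathbb P}_N$ be the empirical distribution of the first $N$ samples. Let $\nu_N$ be the distribution that Theorem V.2(i) produces from $\widehat{\mathbb P}_N$ with at most
$$m_N=\big\lceil N^{p/(p+3)}\big\rceil$$
scenarios. For a confidence level $\zeta\in(0,1)$, put $k_N=\lfloor\log_2N\rfloor+1$ and
$$\Lambda_N=\log\frac{k_N(k_N+1)}{1-\zeta},\qquad\theta_N=\frac{L\,(C_*+2\sqrt{\Lambda_N})}{\beta\sqrt N}, \tag{5}$$
where $C_*$ is the sum of the constants in Theorem V.2(i) and Proposition A.1. The ambiguity set and the certified region are
$$\mathcal D_N=\{\mu\mid\|R_\mu-R_{\nu_N}\|_\infty\le\theta_N\},\qquad\mathcal Y_N=\{y\mid R_{\nu_N}(y)\le\delta-\theta_N\}.$$
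Every $y\in\mathcal Y_N$ satisfies the DR constraint $\sup_{\mu\in\mathcal D_N}R_\mu(y)\le\delta$. If $\nu_N$ has scenarios $w_i$ with weights $\lambda_i$, then $y\in\mathcal Y_N$ exactly when there are $\eta$ and $\sigma_i\ge0$ with
$$\sigma_i\ge g(y,w_i)-\eta\ \ \text{for all }i,\qquad\eta+\beta^{-1}\textstyle\sum_i\lambda_i\sigma_i\le\delta-\theta_N. \tag{6}$$
This system has $O(m_N)$ variables and constraints.

*2) Sampled Safe Set:* We are given a feasible trajectory of (3) that reaches $x_F$ in finitely many steps, for example the robustly safe one assumed in [1]. It counts as iteration $0$. After iteration $j$, the set $\mathcal S^j$ contains the states of any chosen collection of completed trajectories that includes the $j$th one. For $x\in\mathcal S^j$, let $Q^j(x)$ be the least cost-to-go from $x$ along these trajectories. The total cost of iteration $j$ is $J^j$. The number of samples collected by its end is $N_j\ge1$, and it may depend on the data.

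*3) Finite-Horizon Problem:* Let $\mathcal X^j=\{x\in\mathcal X\mid\pi(x)\in\mathcal Y_{N_j}\}\cup\mathcal S^j$. With horizon $K\ge1$, iteration $j+1$ uses
$$
\mathcal J^j(x)=\left\{
\begin{aligned}
\min\ \ &\textstyle\sum_{k=0}^{K-1}r(x_k,u_k)+Q^j(x_K)\\
\text{s.t.}\ \ &x_{k+1}=f(x_k,u_k),\ \ x_k\in\mathcal X^j,\ \ u_k\in\mathcal U\quad(0\le k<K),\\
&x_0=x,\quad x_K\in\mathcal S^j .
\end{aligned}\right.\tag{7}
$$

### B. The Iterative Framework

> *[Informal description of Algorithm 1]:* Between two runs, the data are reduced to a few weighted scenarios. During a run, the controller sees only these scenarios and the stored trajectories. The radius (5) is valid for all sample sizes at once, so a state that has been certified is never tested again.

**Algorithm 1: Compressed-DR-Iterative-MPC.** For $j=1,2,\dots$:

1. Compute $\nu_N$ and $\theta_N$ for $N=N_{j-1}$.
2. Set $x_0^j=x_S$. While $x_t^j\ne x_F$, solve the problem defining $\mathcal J^{j-1}(x_t^j)$, apply its first input, and record the new samples.
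3. Form $\mathcal S^j$ and $Q^j$.

An iteration that does not reach $x_F$ in finite time is the last one, and our guarantees cover it as well. Conditions for finite-time arrival in the original scheme are studied in [3].

**Remark IV.1** *(Comparison with clustering):* Suppose that $\mathbb P$ has a bounded density on $\mathbb R^{n_w}$. The mass within distance $u$ of any $m$ points is $O(mu^{n_w})$. A Wasserstein ball that contains $\mathbb P$ and is centered on $m$ scenarios therefore has radius $\Omega(m^{-1/n_w})$. A radius of order $N^{-1/2}$ then requires $m=\Omega(N^{n_w/2})$, which is no reduction at all for $n_w\ge2$. •

## V. Properties of Compressed-DR-Iterative-MPC

Throughout this section, $\alpha=(p+3)/(2p)$. We first show that a fixed fraction of the scenarios can be removed at little cost.

**Lemma V.1** *(One reduction step):* Let Assumption III.1 hold. There are $n_0$ and $C$, depending only on $p$, with the following property. If $\mu$ has exactly $n\ge n_0$ scenarios, then some distribution $\nu$ on at most $7n/8$ of them satisfies $\|R_\nu-R_\mu\|_\infty\le CL\beta^{-1}n^{-\alpha}$.

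*Proof.* By scaling, let $L=1$. Let $\mu$ have scenarios $w_i$ and weights $\lambda_i$. Set
$$C_1=\sum_{k\ge1}\sqrt{16k(2p+3)\cdot240\cdot2^{-k}},\qquad c=\min\Big\{\frac1{32(p+4)},\frac1{C_1^2}\Big\},\qquad n_0=\frac1c,$$
and let $q=\lfloor(cn)^{1/p}\rfloor\ge1$ and $h=5\sqrt p/q$.

*Step 1: Linearization.* For each $b\in\mathcal Y$, fix a minimizer $\tau_b$ of $\Psi_\mu(b,\cdot)$ and a corresponding function $\xi_b(w)$ as in (1). Fix also subgradients $s_1(b,w)$ and $s_2(b,w)$ of $g_1$ and $g_2$ at $b$, of norm at most $1$. Write $\bar g_l(y,w)=g_l(b,w)+s_l(b,w)^\top(y-b)$ for $l=1,2$. For $z=(y,\eta)$ define
$$A_b(z,w)=\xi_b\,(\bar g_1-\bar g_2-\eta),\qquad H_b(z,w)=[g-\eta]_+-A_b .$$
The function $A_b$ is affine in $z$. Both terms of $H_b$ are $\sqrt5$-Lipschitz in $z$, so $H_b$ is $5$-Lipschitz. By (1), $H_b$ vanishes at $z_b=(b,\tau_b)$.

We have $H_b=D_b-D_b'$, where
$$D_b=\max(g_1-\eta,\,g_2)-\xi_b(\bar g_1-\eta)-(1-\xi_b)\bar g_2,\qquad D_b'=g_2-\bar g_2 .$$
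Both are nonnegative, because $\bar g_l\le g_l$ and $0\le\xi_b\le1$. Define
$$\Phi(y)=\beta R_\mu(y)+2\,\mathbb E^\mu g_2(y,w),\qquad a(b)=\mathbb E^\mu[\xi_bs_1+(2-\xi_b)s_2],$$
$$\Gamma_b(y)=\Phi(y)-\Phi(b)-a(b)^\top(y-b).$$
Using $\mathbb E^\mu\xi_b=\beta$ and $\mathbb E^\mu[\xi_bg(b,w)]=\beta R_\mu(b)$, we obtain
$$\mathbb E^\mu|H_b(z,w)|\le\mathbb E^\mu[D_b+D_b']=\big(\Psi_\mu(y,\eta)-\beta R_\mu(y)\big)+\Gamma_b(y). \tag{8}$$
The choice $\eta=\tau_y$ shows that $\Gamma_b(y)\ge0$ for all $b,y\in\mathcal Y$.

*Step 2: Partition of the workspace.* Since $\|a(y)\|\le2$, the point $y+a(y)$ lies in $[-\frac52,\frac52]^p$. Divide this cube into $q^p$ cubes of diameter $h$. Group the points $y\in\mathcal Y$ by the cube that contains $y+a(y)$. (This is Minty's parametrization of a monotone map. The same device underlies Dudley's approximation of convex bodies [15].) Choose a base point $b$ in each nonempty group and call the group $\mathcal Y_b$.

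Because $\Gamma_b(y)+\Gamma_y(b)=(a(y)-a(b))^\top(y-b)$, every $y\in\mathcal Y_b$ satisfies
$$h^2\ge\|y-b+a(y)-a(b)\|^2\ge\|y-b\|^2+2\Gamma_b(y).$$
Thus $\|y-b\|\le h$ and $\Gamma_b(y)\le h^2$. Define
$$Z_b=\{(y,\eta)\mid y\in\mathcal Y_b,\ \ |\eta-\tau_b|\le2h,\ \ \Psi_\mu(y,\eta)\le\beta R_\mu(y)+h^2\}.$$
This set contains $z_b$ and lies within distance $3h$ of it. On $Z_b$, inequality (8) gives $\mathbb E^\mu|H_b|\le2h^2$.

The difference $|H_b(z,w)-H_b(z',w)|$ is bounded both by $5\|z-z'\|$ and by $|H_b(z,w)|+|H_b(z',w)|$. Multiplying the two bounds yields the key estimate
$$\mathbb E^\mu|H_b(z,w)-H_b(z',w)|^2\le20h^2\|z-z'\|\qquad(z,z'\in Z_b). \tag{9}$$

*Step 3: Partial coloring.* Let $I=\{i\mid\lambda_i\le2/n\}$, so that $|I|\ge n/2$. To a function $\phi$ of $w$ associate the vector $v(\phi)=(\lambda_i\phi(w_i))_{i\in I}$. It satisfies $\|v(\phi)\|^2\le(2/n)\,\mathbb E^\mu\phi^2$.

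Put $Z_{b,0}=\{z_b\}$. For $k\ge1$, let $Z_{b,k}$ be a maximal $3h2^{-k}$-separated subset of $Z_b$. Comparing volumes gives $|Z_{b,k}|\le(1+2^{k+1})^{p+1}\le e^{2k(p+1)}$. Each $z\in Z_{b,k}$ has a parent $z^-\in Z_{b,k-1}$ with $\|z-z^-\|\le6h2^{-k}$. We apply (LM) to the following vectors.

- With threshold $0$: the vector $v(1)$ and, for every base point $b$, the $p+2$ vectors associated with $\xi_b$, with $\xi_bg(b,\cdot)$, and with the components of $\xi_b(s_1-s_2)$.
- With threshold $\sqrt{16k(2p+3)}$: for every base point $b$, every $k\ge1$ and every $z\in Z_{b,k}$, the vector associated with $H_b(z,\cdot)-H_b(z^-,\cdot)$. By (9), its squared norm is at most $240\,h^32^{-k}/n$.

The condition of (LM) holds because
$$1+q^p\Big(p+2+\sum_{k\ge1}e^{-k}\Big)\le(p+4)q^p\le\frac n{32}\le\frac{|I|}{16}.$$
Let $\chi$ be the resulting vector. After replacing $\chi$ by $-\chi$ if necessary, at least $n/8$ of its entries equal $-1$. Let $\nu$ have weights $\lambda_i(1+\chi_i)$ for $i\in I$ and $\lambda_i$ otherwise.

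The constraints with threshold $0$ show that $\nu$ is a probability distribution, that $\mathbb E^\nu\xi_b=\beta$, and that $\mathbb E^\nu A_b(z,w)=\mathbb E^\mu A_b(z,w)$ for all $z$. Hence $\Psi_\nu-\Psi_\mu=(\mathbb E^\nu-\mathbb E^\mu)H_b$. For $z\in Z_{b,k}$, we sum the remaining constraints along the chain of parents down to $z_b$, where $H_b$ vanishes. This gives
$$|\Psi_\nu(z)-\Psi_\mu(z)|\le\Delta:=C_1h^{3/2}n^{-1/2}. \tag{10}$$
By continuity, (10) holds on all of $Z_b$. Since $q\le cn$, we have $nh\ge5/c$, and so $2\Delta/h^2\le2C_1\sqrt{c/5}<1$.

*Step 4: Comparison of the minima.* Fix $y\in\mathcal Y_b$ and let $\rho$ be either $\mu$ or $\nu$. We have $|g(y,w)-g(b,w)|\le2h$ and $\mathbb E^\rho\xi_b=\beta$. Together with (1), this gives
$$\rho\big(g(y,w)>\tau_b+2h\big)\le\beta\le\rho\big(g(y,w)\ge\tau_b-2h\big).$$
Therefore $\Psi_\rho(y,\cdot)$ has a minimizer $\eta_\rho\in[\tau_b-2h,\tau_b+2h]$. As $(y,\eta_\mu)\in Z_b$, estimate (10) implies
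$$\beta R_\nu(y)\le\Psi_\nu(y,\eta_\mu)\le\beta R_\mu(y)+\Delta .$$

Suppose that $(y,\eta_\nu)\notin Z_b$. Then some $\eta'$ between $\eta_\mu$ and $\eta_\nu$ has $\Psi_\mu(y,\eta')=\beta R_\mu(y)+h^2$, and $(y,\eta')\in Z_b$. By (10) and the convexity of $\Psi_\nu(y,\cdot)$,
$$\beta R_\mu(y)+h^2-\Delta\le\Psi_\nu(y,\eta')\le\Psi_\nu(y,\eta_\mu)\le\beta R_\mu(y)+\Delta .$$
This contradicts $2\Delta<h^2$. So $(y,\eta_\nu)\in Z_b$, and (10) gives $\beta R_\nu(y)\ge\beta R_\mu(y)-\Delta$.

Finally, $h\le10\sqrt p\,(cn)^{-1/p}$, so $\Delta\le Cn^{-\alpha}$. ∎

We now state the main result. Below, $\iota$ is a fixed smooth map from $\mathcal Y$ onto $\mathbb S^p$, such as the one given by spherical coordinates.

**Theorem V.2** *(Optimal compression of the risk map):* Let $p\ge1$ and $\beta\in(0,1]$.

(i) Under Assumption III.1, for every distribution $\mu$ and every $m\ge1$ there is a distribution $\nu$ with at most $m$ scenarios such that
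$$\|R_\nu-R_\mu\|_\infty\le\frac{CL}\beta\,m^{-\frac{p+3}{2p}} .$$
The constant $C$ depends only on $p$. If $\mu$ is finitely supported, the scenarios of $\nu$ are among those of $\mu$.

(ii) There are a function $g$ satisfying Assumption III.1, a distribution $\mu$, and $c=c(p,\beta)>0$ such that, for every $m$, every $\nu$ with at most $m$ scenarios has $\|R_\nu-R_\mu\|_\infty\ge c\,m^{-(p+3)/(2p)}$.

*Proof.* (i) By Proposition A.1, the risk map of any distribution is a uniform limit of risk maps of finitely supported ones. We may therefore assume that $\mu$ is finitely supported. If $m<n_0$, any single scenario suffices, because its error is at most $2L$. Otherwise, apply Lemma V.1 until at most $m$ scenarios remain. The sizes to which the lemma is applied exceed $m$, and each is at most $7/8$ of the previous one. The errors thus sum to at most $CL\beta^{-1}m^{-\alpha}\sum_{k\ge0}(7/8)^{k\alpha}$.

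(ii) Let $\mathcal W=\mathbb S^p\cup\{0\}$ and $g(y,w)=|w^\top\iota(y)|$, which is admissible by Remark III.2(b). Let $\mu$ spread mass $\beta^2/2$ uniformly on $\mathbb S^p$ and put the rest at $0$. If $\kappa$ is the mean of $|w_1|$ on the sphere, then (2) gives $R_\mu\equiv\beta\kappa/2$.

Let $\nu$ have at most $m$ scenarios and error $\epsilon$. We may assume that $\epsilon\le\beta\kappa/2$. Then $\mathbb E^\nu|w^\top u|\le\sup R_\nu\le\beta\kappa$ for all $u\in\mathbb S^p$. Averaging over $u$ gives $\nu(\mathbb S^p)\le\beta$, so $R_\nu(y)=\beta^{-1}\mathbb E^\nu|w^\top\iota(y)|$ by (2). This is the support function, evaluated at $\iota(y)$, of a sum of at most $m$ centered segments. That sum is within Hausdorff distance $\epsilon$ of the ball of radius $\beta\kappa/2$, and (BLM) completes the proof. ∎

The case $\beta=1$ has a geometric consequence, which for segments is the theorem of [10], [11].

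**Corollary V.3** *(Sparse Minkowski averages):* Let $K_1,\dots,K_n$ be nonempty compact convex subsets of the unit ball of $\mathbb R^{p+1}$. Every convex combination $\sum_i\lambda_iK_i$ is within Hausdorff distance $Cm^{-(p+3)/(2p)}$ of a convex combination of at most $m$ of the sets.

*Proof.* Apply Theorem V.2(i) with $\beta=1$ to $g(y,i)=\max_{v\in K_i}v^\top\iota(y)$, using Remark III.2(b). ∎

The obstacles in [1] and [4] are polytopes that translate without turning. For these, a different argument gives a smaller error when $n_w\le p$ and $p\geq 2$.

**Theorem V.4** *(Translating polytopes):* Let Assumption III.1 hold, and let $\mathcal W\subseteq[-\frac12,\frac12]^{n_w}$. Suppose that $g(y,w)$ equals $\min_{1\le k\le F}(a_k(y)+h_k^\top w)$ or the positive part of this minimum, where $\|h_k\|\le L$. Then Theorem V.2(i) holds with the error bound
$$C'L\beta^{-1}\,m^{-1-1/n_w}\log^{2F}(2m),$$
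where $C'$ depends only on $n_w$ and $F$.

*Proof.* Let $L=1$, and let the implicit constants depend on $n_w$ and $F$. For $\gamma\in\mathbb R^F$ put $\psi_\gamma(w)=[\min_k(\gamma_k+h_k^\top w)]_+$. Each function $[g(y,\cdot)-\eta]_+$ equals some $\psi_\gamma$ plus a constant. Hence $\beta\|R_\nu-R_\mu\|_\infty\le\sup_\gamma|(\mathbb E^\nu-\mathbb E^\mu)\psi_\gamma|$.

We show that from $n\ge4$ scenarios at least $n/16$ can be removed while keeping this supremum $O(n^{-1-1/n_w}\log^{2F}n)$. Summing over repeated steps, as in Theorem V.2(i), then gives the result.

Divide $[-\frac12,\frac12]^{n_w}$ into at most $n/4$ cubes of diameter $O(n^{-1/n_w})$. Within each cube, pair the scenarios of weight at most $2/n$. This yields at least $n/8$ disjoint pairs $(w_i,w_i')$. Let $w_i$ be the lighter member of its pair, let $\kappa_i$ be its weight, and put $v_i=w_i'-w_i$. Given signs $\chi_i$, form $\nu$ by moving mass $\chi_i\kappa_i$ from $w_i$ to $w_i'$. All weights remain nonnegative, and one of $\chi$ and $-\chi$ removes at least $n/16$ scenarios.

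Let $P_k(\gamma)$ be the set where the minimum in $\psi_\gamma$ is positive and $k$ is the first index attaining it. It is defined by $F$ linear inequalities, strict or not, whose normals do not depend on $\gamma$. Integrating along the segment from $w_i$ to $w_i'$ gives
$$\psi_\gamma(w_i')-\psi_\gamma(w_i)=\sum_kh_k^\top v_i\cdot\operatorname{length}\{s\in[0,1]\mid w_i+sv_i\in P_k(\gamma)\}.$$
Each set on the right is an interval. Its length differs by at most $2/n$ from the fraction of the points $w_{il}=w_i+(l/n)v_i$, $1\le l\le n$, that lie in $P_k(\gamma)$. Replacing lengths by fractions changes $(\mathbb E^\nu-\mathbb E^\mu)\psi_\gamma$ by $O(n^{-1-1/n_w})$.

We now use Beck's dyadic decomposition [16]. For each $k$, sort the at most $n^2$ points $w_{il}$ along each of the $F$ normals of $P_k$, breaking ties arbitrarily. A *$k$-box* is an intersection of $F$ dyadic intervals of ranks, one from each ordering. Each inequality selects an initial segment of its ordering. Thus, with $D=1+\lceil2\log_2n\rceil$, the points in $P_k(\gamma)$ form a disjoint union of at most $D^F$ $k$-boxes. Each point lies in at most $D^F$ $k$-boxes.

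Form a matrix $M$ with one row for each $k$ and each $k$-box, and one column for each pair $i$. Its entry is $\kappa_ih_k^\top v_i$ times the fraction of $w_{i1},\dots,w_{in}$ in that box. Every column has $1$-norm $O(D^Fn^{-1-1/n_w})$. By (BF), some signs $\chi$ make $\|M\chi\|_\infty$ of the same order. The discretized value of $(\mathbb E^\nu-\mathbb E^\mu)\psi_\gamma$ is a sum of at most $FD^F$ entries of $M\chi$, which proves the claim. ∎

We next turn to the closed loop.

**Theorem V.5** *(Guarantees for Algorithm 1):* Let Assumption III.1 hold, with the i.i.d. samples and the initial trajectory of Section IV.

(i) Problem (7) is feasible whenever it is posed. In every iteration, $x_t^j$ reaches or converges to $x_F$, and $J^j\le J^{j-1}$.

(ii) With probability at least $\zeta$, the following hold simultaneously. For all $N\ge1$, we have $\mathbb P\in\mathcal D_N$, and the region $\mathcal Y_N$, described by at most $\lceil N^{p/(p+3)}\rceil$ scenarios, is $2\theta_N$-accurate. Every state of every iteration satisfies the risk constraint in (3).

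(iii) In the setting of Theorem V.4, the same holds with $m_N=\lceil N^{n_w/(2n_w+2)}\log^{2F}(3N)\rceil$ and a constant $C_*$ that depends on $p$, $n_w$ and $F$.

*Proof.* Part (i) is the standard argument of [2]. The feasible set of (7) is compact and $\mathcal S^{j-1}$ is finite, so the minimum is attained whenever the problem is feasible. Trajectory $j-1$, continued by $(x_F,0)$, is feasible at $t=0$. Hence $\mathcal J^{j-1}(x_S)\le J^{j-1}$.

Given a solution at time $t$, shift it by one step and append the next step of a stored trajectory that attains $Q^{j-1}$ at its terminal state. The result is feasible because $\mathcal S^{j-1}\subseteq\mathcal X^{j-1}$, and it gives
$$\mathcal J^{j-1}(x_{t+1}^j)\le\mathcal J^{j-1}(x_t^j)-r(x_t^j,u_t^j).$$
Summation yields $J^j\le J^{j-1}$. In particular the stage cost tends to zero, so $x_t^j\to x_F$ by compactness.

For (ii), note that $m_N^{-\alpha}\le N^{-1/2}$. On the event of Proposition A.1, Theorem V.2(i) then gives $\|R_{\nu_N}-R_{\mathbb P}\|_\infty\le\theta_N$ for all $N$. This implies $\mathbb P\in\mathcal D_N$ and (4) with $\epsilon=2\theta_N$. Each state of iteration $j$ either has its position in $\mathcal Y_{N_{j-1}}$ or belongs to an earlier trajectory. Safety follows by induction on $j$.

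Part (iii) follows in the same way from Theorem V.4. ∎

Unlike the cost guarantee in [1], part (i) does not require nested ambiguity sets.

**Remark V.6** *(Tractability):* Suppose that values and subgradients of $g_1$ and $g_2$ can be evaluated. The proof of Lemma V.1 becomes an algorithm after three changes:

- Replace $\mathcal Y$ by a grid of mesh $n^{-2}$, so that each $Z_b$ is a finite union of segments.
- Stop the nets once $h2^{-k}\le n^{-2}$.
- Run the algorithm of [13] with tolerance $n^{-2}$, delete the scenarios with $\chi_i\le-1+n^{-2}$, and renormalize.

Each change adds $O(L\beta^{-1}n^{-2})$ to the error, which is harmless because $\alpha\le2$. Step 4 remains valid for small $c$, since $h\ge5/(cn)$. For fixed $p$, the expected number of arithmetic operations and evaluations is polynomial in $N$. This work takes place between iterations. •

## VI. Lower Bounds for a Motion Planning Task

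Theorem V.2(ii) concerns scenarios only. One might hope that moments, polygons or some other model would describe the safe region more compactly. We rule this out, in the worst case, for the square obstacle of [1] and its analogues in higher dimensions.

Let $p\ge2$ and $0<\ell\le\frac14$. The obstacle is a cube of side $2\ell$ with pose $w=(U,o)\in SO(p)\times\mathcal Y$. The depth of penetration is
$$g(y,w)=\big[\ell-\|U(y-o)\|_\infty\big]_+ .$$
We call $(I,-\frac12\mathbf 1)$ the *parked* pose. It has $g=0$ at every position considered in the proof below.

**Theorem VI.1** *(Limits of every representation):* Let $\beta\in(0,1]$ and $\delta\in(0,\ell)$. There are $c,\epsilon_0>0$, depending on $p,\ell,\beta,\delta$, such that the following hold for $0<\epsilon<\epsilon_0$.

(i) If a family of subsets of $\mathcal Y$ contains an $\epsilon$-accurate set for every distribution of the pose, then it has at least $2^{c\epsilon^{-2p/(p+3)}}$ members.

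(ii) Suppose that $\delta<2^p\ell^{p+1}/(p+1)$. If a family contains an $\epsilon$-accurate set for every distribution with $U=I$, then it has at least $2^{c\epsilon^{-p/(p+1)}}$ members.

(iii) Suppose that a rule maps $N$ samples to a set that is $\epsilon$-accurate with probability at least $2/3$, for every distribution with $U=I$. Then $N\ge c\epsilon^{-2}$.

*Proof.* For (i) and (ii), we find points $y_1,\dots,y_M$ and, for each $\sigma\in\{-1,1\}^M$, a distribution whose risk map satisfies $\sigma_j(R(y_j)-\delta)\ge\epsilon$ for all $j$. An $\epsilon$-accurate set then contains $y_j$ exactly when $\sigma_j=-1$, so the family has at least $2^M$ members. Constants in this proof may depend on $p,\ell,\beta,\delta$.

(i) Fix $a\in(\delta,\ell)$ and put $\rho=\frac14\min(a,\ell-a)$. Take $\omega\in\mathbb S^{p-1}$ and $|b|\le\rho$. For a rotation $U$ and a vector $y^0$ with $\|y^0\|\le\sqrt2\,\ell$, consider the equal mixture of the two poses $(U,\,b\omega\mp U^\top y^0)$. Their centers lie in $\mathcal Y$. For $y\in B_\rho$ they give $U(y-o)=\pm y^0+v$, where $v=U(y-b\omega)$ and $\|v\|\le2\rho$. We use three such mixtures.

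- *Type $+$:* $U^\top e_1=\omega$ and $y^0=\ell e_1$. The two depths are $[\mp v_1]_+$, with mean $|\omega^\top y-b|/2$.
- *Type $-$:* $U^\top(e_1-e_2)=\sqrt2\,\omega$ and $y^0=(\ell-a)(e_1+e_2)$. The two depths are $a-\max(\pm v_1,\pm v_2)$, with mean $a-|\omega^\top y-b|/\sqrt2$.
- *Type $0$:* $U=I$, $b=0$ and $y^0=(\ell-a)e_1$. The two depths are $a\mp v_1$, with mean $a$.

Let $s=(p+3)/2$, and let $\varphi$ be smooth and supported in $B_\rho$. Proposition A.2 represents $\varphi$ by a signed measure $\gamma=\gamma^+-\gamma^-$ on the pairs $(\omega,b)$, with total variation $\|\gamma\|\le C\|\varphi\|_{H^s}$. Use type $+$ with measure $2\beta\gamma^+$, type $-$ with measure $\sqrt2\beta\gamma^-$, and type $0$ with mass $\beta(\delta/a-\sqrt2\|\gamma^-\|)$.

If $\|\varphi\|_{H^s}$ is below a small constant, the last mass is nonnegative and the total mass $\beta(\delta/a+2\|\gamma^+\|)$ is at most $\beta$. Put the remaining mass on the parked pose. The mean depth on $B_\rho$ is then $\beta(\delta+\varphi)$, so (2) gives
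$$R=\delta+\varphi\quad\text{on }B_\rho .$$

Now fix a smooth function $\phi$ supported in $B_1$ with $\phi(0)=1$. For small $h$, choose $M\ge ch^{-p}$ disjoint balls of radius $h$ in $B_\rho$, with centers $y_j$, and set
$$\varphi_\sigma(y)=\epsilon\sum_j\sigma_j\,\phi\big((y-y_j)/h\big).$$
The supports are disjoint and $Mh^p\le1$, so $\|\varphi_\sigma\|_{H^k}\le C\epsilon h^{-k}$ for integers $0\le k\le\lceil s\rceil$. Interpolation gives $\|\varphi_\sigma\|_{H^s}\le C\epsilon h^{-s}$. If $h$ is a large constant times $\epsilon^{1/s}$, every $\varphi_\sigma$ can be realized as above. Then $R(y_j)=\delta+\sigma_j\epsilon$ and $M\ge c\epsilon^{-p/s}$, as required.

(ii) Let $h=\ell/J$ for a large integer $J$. The sum $V_h=h^p\sum_{z\in h\mathbb Z^p}[\ell-\|z\|_\infty]_+$ tends to $2^p\ell^{p+1}/(p+1)>\delta$. Put $\kappa=\beta\delta/V_h$. Give weight $\kappa h^p$ to each center in $h\mathbb Z^p\cap\mathcal Y$, and give the remaining mass to the parked pose. The lattice weights sum to at most $\kappa(1+h)^p$, which is at most $\beta$ for large $J$. By (2), the risk equals $\delta$ at every lattice point of $[0,\ell]^p$.

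For $y,z\in[0,\ell]^p$, the depth at $y$ of the cube with center $z+\ell\mathbf 1$ is $T(y-z)$, where
$$T(v)=\big[\min_iv_i\big]_+=\int_0^\infty\prod_i1\{v_i>u\}\,du .$$
Take backward differences of $T$ with the $p+1$ steps $he_1,\dots,he_p,h\mathbf 1$. The result is $\int_0^h\prod_i1\{0<v_i-u\le h\}\,du$. On $h\mathbb Z^p$, this equals $h$ at $v=h\mathbf 1$ and vanishes elsewhere.

Thus, for each lattice point $z\in[0,\ell-2h]^p$, there is a signed sum of $2^{p+1}$ unit masses at lattice centers, of total mass zero, that changes the mean depth by $h$ at $z+h\mathbf 1$. It leaves the mean depth unchanged at all other lattice points of $[0,\ell]^p$.

Add these sums with coefficients $\sigma_z2^{-p-1}\kappa h^p$. No weight changes by more than $\kappa h^p$, so all weights stay nonnegative, and the total lattice mass is unchanged. By (2), the risk at the $(J-1)^p$ points $z+h\mathbf 1$ is
$$\delta+\sigma_z\,2^{-p-1}\delta\,h^{p+1}/V_h .$$
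Choosing $h$ of order $\epsilon^{1/(p+1)}$ proves the claim.

(iii) Let the cube be centered at the origin with probability $\beta(\delta\pm\epsilon)/\ell$ and parked otherwise. Then $R(0)=\delta\pm\epsilon$. Checking whether the output contains $0$ distinguishes these two distributions with both error probabilities at most $1/3$. Their $N$-fold products thus have total variation distance at least $1/3$. The Kullback–Leibler divergence between the products is at most $CN\epsilon^2$, and Pinsker's inequality gives the result. ∎

By (iii), no method is more accurate than order $N^{-1/2}$ in the worst case. At that accuracy, (i) and (ii) require order $N^{p/(p+3)}$ and $N^{p/(2p+2)}$ bits, respectively. A weighted pose can be stored to the required precision in $O(\log N)$ bits. Both exponents in Theorem V.5, the second with $n_w=p$, are therefore optimal among all representations. In particular, a square with uncertain position and orientation already has the worst exponent of any admissible constraint in the plane.

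## VII. Conclusions

For bounded difference-of-convex constraints on a $p$-dimensional position, we found the exact worst-case order of the CVaR error attainable with $m$ scenarios. It depends on the dimension of the workspace and not on that of the uncertainty. An iterative risk-constrained MPC scheme can therefore work with $N^{p/(p+3)}$ of its $N$ i.i.d. samples while keeping its safety guarantee and its order of statistical accuracy. Translating polytopes admit a smaller exponent, and neither exponent can be improved in the worst case by another representation.

Our results concern the size and accuracy of the risk constraint. Problem (7) remains nonconvex, the full dataset is used between iterations, and we do not claim that the iterates converge to a solution of (3). Two natural questions remain open: the sharp dependence on $\beta$, and whether $N^{p/(p+3)}$ scenarios also suffice as the total memory of a one-pass method.

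## References

[1] A. Zolanvari and A. Cherukuri, "Data-driven distributionally robust iterative risk-constrained model predictive control," arXiv:2111.12977, 2021.

[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Automatic Control*, vol. 63, 2018.

[3] A. Zolanvari and A. Cherukuri, "Iterative risk-constrained model predictive control: A data-driven distributionally robust approach," arXiv:2308.11510, 2023.

[4] A. Zolanvari and A. Cherukuri, "Wasserstein distributionally robust risk-constrained iterative MPC for motion planning: Computationally efficient approximations," arXiv:2310.04141, 2023.

[5] C. Ning, H. Wang, L. Li, and Y. Shi, "Collaborative-online-learning-enabled distributionally robust motion control for multi-robot systems," arXiv:2508.17173, 2025.

[6] B. Sharma and A. K. Singh, "MMD-OPT: Maximum mean discrepancy based sample efficient collision risk minimization for autonomous driving," arXiv:2412.09121, 2024.

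[7] J. Dupačová, N. Gröwe-Kuska, and W. Römisch, "Scenario reduction in stochastic programming," *Mathematical Programming*, vol. 95, 2003.

[8] N. Rujeerapaiboon, K. Schindler, D. Kuhn, and W. Wiesemann, "Scenario reduction revisited: Fundamental limits and guarantees," *Mathematical Programming*, vol. 191, 2022.

[9] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Mathematica*, vol. 162, 1989.

[10] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Mathematica*, vol. 177, 1996.

[11] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285, 2023.

[12] Y. Li, H. Lin, and D. P. Woodruff, "The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines," in *ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[13] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Computing*, vol. 44, 2015.

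[14] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, 1981.

[15] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approximation Theory*, vol. 10, 1974.

[16] J. Beck, "Balanced two-colorings of finite sets in the square I," *Combinatorica*, vol. 1, 1981.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[18] T. Mao, J. W. Siegel, and J. Xu, "Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform," arXiv:2408.10996, 2024.

## Appendix

The first auxiliary result combines standard tools from [17].

**Proposition A.1** *(Uniform deviation at all sample sizes):* Under Assumption III.1, with probability at least $\zeta$,
$$\|R_{\widehat{\mathbb P}_N}-R_{\mathbb P}\|_\infty\le\frac{L\,(C+2\sqrt{\Lambda_N})}{\beta\sqrt N}\qquad\text{for all }N\ge1 .$$

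*Proof.* The minimum defining any risk map is attained at some $|\eta|\le L$. The left side is therefore at most $S_N/(\beta N)$, where
$$S_N=N\sup_{y\in\mathcal Y,\ |\eta|\le L}\big|\Psi_{\widehat{\mathbb P}_N}(y,\eta)-\Psi_{\mathbb P}(y,\eta)\big| .$$
The functions $[g(y,\cdot)-\eta]_+$ take values in $[0,2L]$. For $0<u\le1$, they can be covered by $(C/u)^{p+1}$ balls of radius $Lu$ in the supremum norm. Symmetrization and Dudley's entropy bound give $\mathbb ES_n\le CL\sqrt n$.

Changing one sample changes $S_n$ by at most $2L$, so $\mathbb Ee^{\lambda(S_n-\mathbb ES_n)}\le e^{\lambda^2nL^2/2}$ for $\lambda>0$. The sequence $S_N$ is a submartingale, being a supremum of absolute values of martingales. Doob's inequality therefore yields
$$\operatorname{Prob}\Big(\max_{N\le n}S_N>CL\sqrt n+L\sqrt{2nu}\Big)\le e^{-u}\qquad(u>0).$$
Apply this with $n=2^k$ and $u=\log(k(k+1)/(1-\zeta))$ for every $k\ge1$. The failure probabilities sum to $1-\zeta$. The claim follows from $N\le2^{k_N}\le2N$. ∎

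The second result is a form of the Sobolev embedding in [18]. We include its short proof. Here $\|\varphi\|_{H^s}^2=\int(1+\|\xi\|^2)^s|\widehat\varphi(\xi)|^2d\xi$.

**Proposition A.2** *(Representation by ridge functions):* Let $p\ge2$, $s=(p+3)/2$ and $0<\rho\le1$. For every smooth real function $\varphi$ supported in $B_\rho$, there is a signed measure $\gamma$ on $\mathbb S^{p-1}\times[-\rho,\rho]$ such that
$$\varphi(y)=\int|\omega^\top y-b|\,d\gamma(\omega,b)\quad(y\in B_\rho),\qquad\|\gamma\|\le C(p,\rho)\,\|\varphi\|_{H^s}.$$

*Proof.* Fourier inversion in polar coordinates gives $\varphi(y)=\int_{\mathbb S^{p-1}}\varphi_\omega(\omega^\top y)\,d\omega$, where
$$\varphi_\omega(b)=\frac1{2(2\pi)^p}\int_{\mathbb R}\widehat\varphi(u\omega)\,|u|^{p-1}e^{iub}\,du$$
is real and smooth. By Plancherel's theorem, for $k=0,1,2$,
$$\int_{\mathbb S^{p-1}}\|\varphi_\omega^{(k)}\|_{L^2(\mathbb R)}^2\,d\omega=C\int_{\mathbb R^p}|\widehat\varphi(\xi)|^2\|\xi\|^{p-1+2k}\,d\xi\le C\|\varphi\|_{H^s}^2 .$$

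On $[-\rho,\rho]$, the function $u\mapsto\varphi_\omega(u)-\frac12\int_{-\rho}^\rho|u-b|\,\varphi_\omega''(b)\,db$ has zero second derivative and is thus affine. Its coefficients are at most $C\|\varphi_\omega\|_{H^2(\mathbb R)}$, by the one-dimensional Sobolev inequality. Affine functions are themselves of the required form, because on this interval
$$|u+\rho|+|u-\rho|=2\rho,\qquad|u+\rho|-|u-\rho|=2u .$$
Hence $\varphi_\omega(u)=\int|u-b|\,d\gamma_\omega(b)$ for $|u|\le\rho$, with $\|\gamma_\omega\|\le C(p,\rho)\|\varphi_\omega\|_{H^2(\mathbb R)}$. Integrating over $\omega$ and applying the Cauchy–Schwarz inequality completes the proof. ∎
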